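# Minimax Rates of Optimal Transport Map Estimation under $L^2$ Entropy Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study optimal transport (OT) map estimation in $\mathbb R^d$ when the class of Brenier potentials has entropy of order $h^{-\gamma}$ in $L^2(P)$, where $P$ is the source distribution. Ding, Li and Xue (2024) introduced this condition in place of a sup-norm condition and stated that the usual squared-error rates $N^{-2/(2+\gamma)}$ and $N^{-1/\gamma}$ persist. We show that in general no estimator attains these rates, and we find the rates that replace them.

Suppose that the class contains the true potential, has polynomially bounded Hessians and satisfies the bracketing form of the condition with $0<\gamma<d/2$. Suppose also that $d\ge4$, that $P$ is sub-Weibull with a bounded density, and that a Poincaré-type inequality holds if $\gamma<2$. With $N$ target and at least $N$ source observations, the minimax risk is of order
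$$N^{-\frac{2(d+\gamma)}{(3\gamma+2)d-4\gamma}}$$
times an explicit power of $\log N$. The plug-in estimator attains it without strong convexity. We extend this result to a scale of weaker density bounds and, in all sufficiently large dimensions, to polynomial tails. Without a density bound, even a class of logarithmic entropy can force an error of $N^{-2/d}$ up to logarithms. Finally, on two-point classes depending on $N$, the sieve estimator of Ding, Li and Xue has risk at least of order $N^{-1/2}$, while a larger sieve radius gives $N^{-1}$.

## 1 Introduction

Let $P$ and $Q$ be probability measures on $\mathbb R^d$ with finite second moments. The *Monge problem* is
$$\min_{T:\ T_\#P=Q}\int|x-T(x)|^2\,P(dx).$$
If $P$ has a density, its solution is the gradient of a convex function $\varphi_0$, called *Brenier's potential* (Brenier 1991). The statistical problem is to estimate the OT map $\nabla\varphi_0$ in squared $L^2(P)$ loss from $n$ observations of $P$ and $N$ observations of $Q$.

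Hütter and Rigollet (2021) obtained minimax rates, up to logarithms, for Hölder maps and source densities bounded above and below. Manole et al. (2024) analyzed estimators built from estimates of $P$ and $Q$. Balakrishnan and Manole (2025) extended that analysis through stability bounds that need no boundedness or smoothness of the measures. For maps that are only Lipschitz, the benchmark in high dimension is $N^{-2/d}$; see also Kim, Kong and Kim (2026).

Divol, Niles-Weed and Pooladian (2022) avoided this curse of dimensionality by restricting the class $\mathcal F$ of potentials. They assumed a Poincaré inequality for $P$ and an entropy bound of order $h^{-\gamma}$ in a sup-norm, taken over a ball or, with a weight, over $\mathbb R^d$. For $n=N$, they proved the rate $N^{-2/(2+\gamma)}\vee N^{-1/\gamma}$ up to logarithms.

Ding, Li and Xue (2024), henceforth DLX, sought a theory for general distributions, with heavy tails and arbitrary supports. They measured the entropy of $\mathcal F$ in $L^2(P)$ or in the empirical $L^2$ norm. For sub-Weibull $P$, they stated the same rates as Divol et al. (2022). To dispense with strong convexity, they also proposed a sieve estimator, and they asked whether a different sieve radius could improve its rate.

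The passage to $L^2(P)$ changes the problem, because the entropy concerns potentials while the loss concerns their gradients. If $P$ puts mass near a family of hyperplanes, a potential can be tiny on that mass although its normal derivative is not. Chu, Choi and Kwon (2026) describe a related ambiguity of normal components for sources on a manifold. To our knowledge, the effect on minimax rates under entropy conditions has not been determined. This paper determines it.

### Main Contributions

The upper bounds below assume that $\varphi_0\in\mathcal F$, that the Hessians in $\mathcal F$ grow at most polynomially, and that the $L^2(P)$ bracketing entropy has exponent $0<\gamma<d/2$.

1. **Exact Minimax Rates for Sub-Weibull Sources.** Let $d\ge4$ and $n\ge N$, and assume a Poincaré-type inequality if $\gamma<2$. Corollary 3.8 gives the minimax risk up to constants, for bounded densities and for a scale of weaker density bounds. For bounded densities the exponent has no elbow at $\gamma=2$ and tends to $2/(3\gamma+2)$ as $d\to\infty$. The lower bound holds even if $P$ is known.

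2. **The Cost of Polynomial Tails.** Under a moment condition and a density bound, the same corollary gives the exact rate in an explicit range that includes all sufficiently large $d$. The exponent is of order $1/d$ for every $\gamma>0$. Heavy tails therefore restore the curse of dimensionality.

3. **Counterexamples with a Fixed Source.** Theorem 3.10 constructs compactly supported sources that satisfy the classical Poincaré inequality, together with classes of bi-Lipschitz OT maps. For $d\ge5$, they show that Theorems 3.5, 3.8, 3.16 and 3.17 of DLX do not hold as stated. In one example the density is unbounded, the entropy is logarithmic, and no estimator improves on $N^{-2/d}$ by more than logarithmic factors.

4. **The Choice of the Sieve Radius.** Let $M_n$ be the largest norm in the source sample. Our upper bound covers every search domain containing $B(0,2M_n+1)$. Theorem 3.12 gives two-point problems, depending on $n=N$, for which these domains have risk $O(N^{-1})$ and the radius $M_n$ has risk at least of order $N^{-1/2}$.

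### Organization

Section 2 collects preliminaries. Section 3 states the main results. Section 4 presents the inequality behind the upper bound, and Section 5 concludes. The proofs are in Appendices A–C.

### Notations

We write $|\cdot|$ for the Euclidean norm, $\langle x\rangle=1+|x|$, $B(0,R)$ for the closed ball and $\lambda_d$ for Lebesgue measure. We set $Pf=\int f\,dP$ and $\log_+t=1\vee\log t$. A *dyadic* number is an element of $\{1,2,4,\dots\}$.

A $C^2$ function $\varphi$ is *$(\beta,b)$-smooth* if $\|\nabla^2\varphi(x)\|_{\rm op}\le\beta\langle x\rangle^b$ for all $x$. It is *$(\alpha,b)$-convex* if $\nabla^2\varphi(x)\succeq\alpha\langle x\rangle^bI$ for all $x$. The measure $P$ has *Poincaré constant* at most $C$ if $\operatorname{Var}_P(f)\le C\,P|\nabla f|^2$ for all $f\in C^1(\mathbb R^d)$.

Covering and bracketing numbers are denoted by $\mathcal N$ and $\mathcal N_{[\,]}$. The *width* of a bracket is the difference of its endpoints, and its *size* is the $L^2(P)$ norm of the width. The constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend only on $d$ and the parameters in the assumptions. Suprema are replaced by their measurable covers when necessary.

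## 2 Preliminaries

### 2.1 The Sampling Model

Throughout, $d\ge3$, $P$ is absolutely continuous, $\varphi_0$ is convex and $Q=(\nabla\varphi_0)_\#P$. Under our assumptions both measures have finite second moments, so $\nabla\varphi_0$ is the OT map by Brenier's theorem.

We observe $X_1,\dots,X_n$ and $Y_j=\nabla\varphi_0(Z_j)$ for $1\le j\le N$. All the $X_i$ and $Z_j$ are independent with law $P$, and the $Z_j$ are not observed. The empirical measures of the $X_i$, $Y_j$ and $Z_j$ are $\mathbb P_n$, $\mathbb Q_N$ and $\mathbb P_N'$. We put $n_0=n\wedge N$ and $M_n=\max_i|X_i|$.

### 2.2 Maximal Inequalities

For a class $\mathcal G$, let $\mathcal J(\delta)=\int_0^\delta\sqrt{1+\log\mathcal N_{[\,]}(h,\mathcal G,L^2(P))}\,dh$. We use Theorem 2.14.2 and Lemma 3.4.2 of van der Vaart and Wellner (1996). If $\mathcal G$ has envelope $G$, then
$$\mathbb E\sup_{g\in\mathcal G}|(\mathbb P_n-P)g|\lesssim n^{-1/2}\mathcal J(\|G\|_{L^2(P)}).\tag{2.1}$$
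If $Pg^2<\delta^2$ and $\|g\|_\infty\le M$ for all $g\in\mathcal G$, then
$$\mathbb E\sup_{g\in\mathcal G}|(\mathbb P_n-P)g|\lesssim\frac{\mathcal J(\delta)}{\sqrt n}\Big(1+\frac{M\mathcal J(\delta)}{\delta^2\sqrt n}\Big).\tag{2.2}$$

## 3 Main Results

### 3.1 Overview of the Estimators and Assumptions

For a search domain $\mathcal D\subseteq\mathbb R^d$, which may depend on the data, define
$$\hat\varphi_{\mathcal D}\in\operatorname*{argmin}_{\varphi\in\mathcal F}\ \mathbb P_n\varphi+\mathbb Q_N\varphi^{*,\mathcal D},\qquad\varphi^{*,\mathcal D}(y)=\sup_{x\in\mathcal D}\{x\cdot y-\varphi(x)\}.\tag{3.1}$$
If the minimum is not attained, take any measurable choice within $1/N$ of the infimum. The domain $\mathbb R^d$ gives the original plug-in estimator. The domain $B(0,M_n)$ gives the sieve estimator of DLX.

**Assumption 3.1 (Potentials).** For some $\beta>0$ and $b\ge0$, every $\varphi\in\mathcal F$ is $(\beta,b)$-smooth, with $\varphi(0)=0$ and $|\nabla\varphi(0)|\le\beta$. The convex potential $\varphi_0$ belongs to $\mathcal F$.

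**Assumption 3.2 (Entropy).** For some $D>0$ and $0<\gamma<d/2$,
$$\log\mathcal N_{[\,]}(h,\mathcal F,L^2(P))\le Dh^{-\gamma}\qquad\text{for all }h>0.$$

**Assumption 3.3 (Density).** For some $s\ge1$ and $L>0$, we have $P(A)^s\le L\lambda_d(A)$ for all Borel sets $A$.

**Assumption 3.4 (Tails).** One of the following holds.

**(i).** *Sub-Weibull case.* For some $\theta\in(0,\infty]$, $P(|X|>t)\le2\exp(-(t/L)^\theta)$ for all $t>0$. When $\theta=\infty$, this means that $|X|\le L$ almost surely.

**(ii).** *Polynomial case.* $P\langle x\rangle^m\le L$ for some $m>0$ such that $\zeta:=1-(2b+2)/m>2/d$.

**Assumption 3.5 (Poincaré-type inequality, sub-Weibull case).** For all $\varphi_1,\varphi_2\in\mathcal F$, with $t=\|\nabla\varphi_1-\nabla\varphi_2\|_{L^2(P)}$,
$$\operatorname{Var}_P(\varphi_1-\varphi_2)\le Lt^2\log_+(1/t)^{2/\theta}.$$

Assumptions 3.2 and 3.5 correspond to Assumptions 3.3(ii) and 3.7(i) of DLX. On a bounded support, Assumption 3.1 already implies the entropy bound with $\gamma=d/2$ (van der Vaart and Wellner 1996, Theorem 2.7.1), which is why we take $\gamma<d/2$.

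Assumption 3.3 is not made in DLX. It holds with $s=1$ for a bounded density and, by Hölder's inequality, with $s=q/(q-1)$ for a density in $L^q$. Theorem 3.10(ii) shows that it cannot be omitted.

Table 1 compares the exponents for compactly supported sources.

| Entropy measured in | Density of $P$ | Exponent of $1/N$ | Reference |
|---|---|---|---|
| sup-norm on a ball | unrestricted | at least $\frac2{2+\gamma}\wedge\frac1\gamma$ | Divol et al. (2022) |
| $L^2(P)$ | bounded | exactly $\frac{2(d+\gamma)}{(3\gamma+2)d-4\gamma}$ | Corollary 3.8 |
| $L^2(P)$ | unrestricted | at most $\frac2d$ | Theorem 3.10(ii) |

*Table 1. Worst-case exponents for smooth convex potentials under a Poincaré inequality, with $n=N$, $d\ge4$ and $0<\gamma<d/2$.*

### 3.2 Minimax Rates

Put $\eta=2/\gamma-4/d>0$ and $\kappa=2s+1$. In the sub-Weibull case, define
$$r_N=N^{-\rho}(\log N)^{\nu/\theta},\qquad\rho=\frac{\eta+2\kappa/d}{\eta+\kappa},\qquad\nu=2b+2+\frac{(1-2/d)(2d-2b-4)}{\eta+\kappa}.\tag{3.2}$$
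In the polynomial case, define
$$r_N=N^{-\rho_m},\qquad\rho_m=\frac{\eta\zeta+2\kappa_m/d}{\eta+\kappa_m},\qquad\kappa_m=\kappa+\frac{2d-2b-4}m.\tag{3.3}$$
Since $2d-2b-4>-(2b+2)$ and $m>2b+2$, we have $\nu>0$ and $\kappa_m>2$.

**Theorem 3.6 (Lower bound).** Fix $d\ge3$, $b\ge0$, $0<\gamma<d/2$, $s\ge1$, and either $\theta$ or $m$ as in Assumption 3.4. There are constants $\alpha,\beta,D,L,c>0$ with the following property. For every large $N$, some pair $(P,\mathcal F)$ satisfies Assumptions 3.1–3.4 and, for every $n$,
$$\inf_{\hat T}\max_{\varphi_0\in\mathcal F}\mathbb E\|\hat T-\nabla\varphi_0\|^2_{L^2(P)}\ge c\,r_N.$$
The infimum is over all estimators, including those that know $P$ and $\mathcal F$. Moreover, all members of $\mathcal F$ are $(\alpha,b)$-convex, and any two satisfy $\operatorname{Var}_P(\varphi_1-\varphi_2)\le\|\nabla\varphi_1-\nabla\varphi_2\|_{L^2(P)}^2$.

**Theorem 3.7 (Upper bound).** Suppose that $d\ge3$, Assumptions 3.1–3.4 hold and $\mathcal D\supseteq B(0,2M_n+1)$. For large $n_0$,
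$$\mathbb E\|\nabla\hat\varphi_{\mathcal D}-\nabla\varphi_0\|^2_{L^2(P)}\lesssim r_N+n_0^{-a}(\log n_0)^C,$$
where $a$ is as follows.

**(i).** In the sub-Weibull case, $a=1/(\gamma\vee2)$. If $\gamma<2$ and Assumption 3.5 holds, one may take $a=2/(2+\gamma)$.

**(ii).** In the polynomial case, $a=\dfrac{m-2b-2}{m-b-2}\,\min\Big\{\dfrac1{\gamma\vee2},\,1-\dfrac{b+2}m\Big\}$.

By the *minimax risk* we mean the smallest worst-case risk over all triples $(P,\mathcal F,\varphi_0)$ satisfying the assumptions, where the estimator is given $\mathcal F$.

**Corollary 3.8.** Let $n\ge N$, and let $\beta,D,L$ be sufficiently large. Under Assumptions 3.1–3.4, the minimax risk is of order $r_N$ in both of the following cases. It is attained by (3.1) with any $\mathcal D\supseteq B(0,2M_n+1)$.

**(i).** The sub-Weibull case with $d\ge4$, with Assumption 3.5 added when $\gamma<2$.

**(ii).** The polynomial case with $\rho_m<a$. This includes all sufficiently large $d$ when $b,\gamma,s,m$ are fixed. It also includes every case with $b=0$ and $2\le\gamma<d/2$.

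**Remark 3.9 (Comments to Corollary 3.8).** The exponent $\rho$ is a weighted average of the parametric exponent $1$ and the Lipschitz exponent $2/d$. For a bounded density,
$$\rho=\frac{2(d+\gamma)}{(3\gamma+2)d-4\gamma}>\frac2{3\gamma+2}.\tag{3.4}$$
Thus light tails and a bounded density keep the exponent away from zero in every dimension. In the polynomial case,
$$d\,\rho_m\longrightarrow2+\frac{m-2b-2}\gamma\qquad\text{as }d\to\infty,$$
so no fixed number of moments does the same.

The two samples play different roles. The term $r_N$ depends only on the target sample, and additional source data do not reduce it. When $N$ is much larger than $n$, Theorem 3.7(i) recovers the exponents in $n$ stated by DLX.

### 3.3 A Fixed Source Distribution

The pair in Theorem 3.6 changes with $N$. The next result rules out faster rates even if their constants may depend on $P$, $\mathcal F$ and $\varphi_0$. It also covers the empirical entropy used by DLX. Define
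$$\mathcal H(h)=\log\mathcal N_{[\,]}(h,\mathcal F,L^2(P))\ \vee\ \sup_n\mathbb E\log\mathcal N(h,\mathcal F,L^2(\mathbb P_n)).$$

**Theorem 3.10.** Let $d\ge3$. In each case below there are a compactly supported, absolutely continuous $P$ with Poincaré constant at most $12$, and a class $\mathcal F$ of $C^2$ functions satisfying
$$\varphi(0)=0,\qquad\nabla\varphi(0)=0,\qquad\tfrac12I\preceq\nabla^2\varphi\preceq\tfrac32I,$$
with the following property. For any sequence of estimators $\hat T_N$ and any $n=n(N)$, some $\varphi_0\in\mathcal F$ satisfies
$$\Pr\Big(\|\hat T_N-\nabla\varphi_0\|_{L^2(P)}^2\ge cN^{-\bar\rho}(\log N)^{-2d-6}\Big)\longrightarrow1.$$

**(i).** Given $0<\gamma<d/2$, the measure $P$ is uniform on a bounded open set, $\mathcal H(h)\lesssim h^{-\gamma}$, and $\bar\rho$ is the exponent $\rho$ in (3.4).

**(ii).** The density of $P$ is unbounded, $\mathcal H(h)\le2\max\{\log(1/h),0\}$, and $\bar\rho=2/d$.

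**Remark 3.11 (Comments to Theorem 3.10).** Take $n=N$, and note that the approximation error is zero. Example (ii) satisfies the hypotheses of Theorems 3.5 and 3.16 of DLX with $\gamma=2$, and those of their Theorems 3.8 and 3.17 with $\gamma=0$ and a logarithmic factor. The sub-Weibull part of each asserts a rate of $N^{-1/2}$ or faster, up to logarithms. All four therefore fail for $d\ge5$.

A bounded density does not repair the first three. Example (i) contradicts their Theorems 3.5 and 3.16 for $2\le\gamma<d/2$, and their Theorem 3.8 for $0<\gamma<2$ and $d\ge4$.

The examples do not affect the sup-norm results of Divol et al. (2022). They also do not exclude the rates of DLX for a particular regular source, such as a normal or $t$ distribution.

### 3.4 Choosing the Sieve Radius

**Theorem 3.12.** Let $d\ge3$. For every large $n=N$, there are a distribution $P$ on $B(0,1)$, with density and Poincaré constant at most $C$, and a class $\mathcal F=\{\varphi_0,\varphi_1\}$ with the following properties. The class satisfies Assumption 3.1 with $b=0$ and $\beta=3/2$, both members are $(1/2,0)$-convex, and
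$$\mathbb E\|\nabla\hat\varphi_{\mathcal D}-\nabla\varphi_0\|^2_{L^2(P)}\ \begin{cases}\ge cN^{-1/2}&\text{if }\mathcal D=B(0,M_n),\\ \le CN^{-1}&\text{if }\mathcal D\supseteq B(0,2M_n+1).\end{cases}$$
The constants depend only on $d$.

**Remark 3.13 (Comments to Theorem 3.12).** DLX trace the term $N^{-1/2}$ in their sieve bound to the lack of a localized maximal inequality (their Remark 3.18). Theorem 3.12 shows that, for bounds uniform over the model, their estimator really does incur this loss. A two-point class satisfies Assumption 3.2 for every $\gamma$, with a suitable $D$. Hence the radius $M_n$ is not minimax optimal in Corollary 3.8(i) whenever $\rho>1/2$. This confirms their suggestion that another radius can improve the rate.

## 4 A Norm Comparison Inequality for Gradients

Let $\mathcal U=\{\varphi-\varphi_0:\varphi\in\mathcal F\}$. Assumption 3.1 gives
$$|u(x)|\le2\beta\langle x\rangle^{b+2},\qquad|\nabla u(x)|\le2\beta\langle x\rangle^{b+1},\qquad\|\nabla^2u(x)\|_{\rm op}\le2\beta\langle x\rangle^b\tag{4.1}$$
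for all $u\in\mathcal U$. The criterion (3.1) controls $\nabla u$ at the unobserved points $Z_j$, with no need for entropy bounds on convex conjugates. The rate $r_N$ is the cost of passing from those points to $P$.

**Proposition 4.1.** Under Assumptions 3.1–3.4, for large $N$ there is a random variable $W\ge0$ with $\mathbb EW\lesssim r_N$ such that, for all $u\in\mathcal U$ and all dyadic $\Lambda$,
$$P\big(|\nabla u|^2\mathbf 1_{B(0,\Lambda)}\big)\le523\,\mathbb P_N'\big(|\nabla u|^2\mathbf 1_{B(0,\Lambda)}\big)+W.$$

The proof compares level sets, as in the small-ball method of Mendelson (2015). Its geometric input is that a function with a large gradient throughout a cell can be small only on a thin part of that cell. For $s=1$, this is related to the interpolation inequality of Delalande and Mérigot (2023), which bounds the squared $L^2$ distance between gradients of Lipschitz convex functions by the power $2/3$ of the $L^2$ distance between the functions. We need a version that holds for a whole bracket at once and separately at each scale.

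One critical mass governs both the upper and the lower bound. For $R\ge1$, let $\mu_N(R)$ be the positive solution $\mu$ of
$$\mu^\kappa R^{2b+4-2d}=(N\mu)^{-\eta}.\tag{4.2}$$
Solving (4.2) gives
$$N^{-2/d}R^{2b+2}\mu_N(R)^{1-2/d}=N^{-\rho}R^\nu.\tag{4.3}$$
In the sub-Weibull case, let $R_N=(\log N)^{1/\theta}$. In the polynomial case, let $R_N$ solve $\mu_N(R)=R^{-m}$, so that $\mu_N(R_N)=N^{-\eta/(\eta+\kappa_m)}$. In both cases, (4.3) equals $r_N$ at $R=R_N$, and for large $N$,
$$N^{-1+c}\le\mu_N(R_N)\le N^{-c}.\tag{4.4}$$

## 5 Conclusion

An $L^2(P)$ entropy bound on potentials does not by itself remove the curse of dimensionality from OT map estimation. Together with a density bound and light tails it does so at the level of exponents, although the rate is slower than under a sup-norm bound. In the ranges of Corollary 3.8, the plug-in estimator and the enlarged sieve are optimal up to constants.

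We have not determined the minimax rate for $d\le3$, or for polynomial tails when $\rho_m\ge a$. Our upper bound uses bracketing entropy and a well-specified class. Whether it holds under the empirical covering condition alone remains open.

## Appendix A: Proofs of the Lower Bounds

### A.1 Striped cubes

Fix $\chi\in C_c^\infty((-\frac12,\frac12))$ with $0\le\chi\le1$ and $\chi=1$ on $[-\frac14,\frac14]$. Let $w(z)=c_0z_1\prod_{j=1}^d\chi(z_j)$, where $c_0\in(0,1]$ is chosen so that $\|\nabla^2w\|_{\rm op}\le1$.

Divide an axis-parallel cube $\Gamma$ into $K$ cubic cells of side $\ell$, with centers $x^1,\dots,x^K$. Put $w_i(x)=\ell^2w((x-x^i)/\ell)$. These functions are supported in the interiors of their cells, and their Hessians have norm at most $1$.

For $0<\tau\le1/2$, the *slab* of cell $i$ is the part of that cell where $|x_1-x_1^i|<\tau\ell/2$. We call $P$ *$(\mu,\tau)$-striped* on $\Gamma$ if its restriction to $\Gamma$ is $\mu$ times the uniform law on the union of the slabs.

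On slab $i$, we have $w_i=(x_1-x_1^i)\,\partial_1w_i$ and $|\partial_1w_i|\le\ell$. On at least a fraction $2^{1-d}$ of that slab, $\partial_1w_i=c_0\ell$. Thus, for a striped measure,
$$|w_i|\le\tau\ell\,|\partial_1w_i|\le\tau\ell^2\quad P\text{-a.s.},\qquad P|\nabla w_i|^2\ge c_0^22^{1-d}\ell^2\mu/K.\tag{A.1}$$

The next lemma is a high-probability form of Assouad's hypercube argument (Tsybakov 2009).

**Lemma A.1.** Let $P$ be $(\mu,\tau)$-striped on $\Gamma$, with $N\mu\le K/4$. Let the true potential be $\varphi_\sigma=\psi+\omega\sum_i\sigma_iw_i$, where $\psi$ and $\omega>0$ are fixed and $\sigma$ is uniform on $\{0,1\}^K$. For any estimator $\hat T$, with probability at least $1-2e^{-K/16}$ over $\sigma$ and the data,
$$\|\hat T-\nabla\varphi_\sigma\|^2_{L^2(P)}\ge c\,\omega^2\ell^2\mu.$$

*Proof.* The number of $Z_j$ in $\Gamma$ is binomial with mean at most $K/4$. By Chernoff's bound, with probability at least $1-e^{-K/12}$ there are $K'\ge K/2$ cells containing no $Z_j$. Call these cells empty.

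Condition on the $X_i$, the $Z_j$, any randomization in $\hat T$, and the bits of the nonempty cells. This determines $\hat T$, while the bits of the empty cells remain independent and uniform.

By the triangle inequality, at least one of the two values of $\sigma_i$ makes the squared error on an empty cell $i$ at least $\frac14P|\nabla w_i|^2$. By Hoeffding's inequality, this happens in at least $K'/4\ge K/8$ cells, except with probability $e^{-K'/8}\le e^{-K/16}$. Now apply (A.1). ∎

### A.2 Proof of Theorem 3.6

*The measure.* Put
$$R=R_N,\quad\mu=\mu_N(R),\quad J=\lceil(4N\mu)^{1/d}\rceil,\quad K=J^d,\quad\ell=R/J,\quad\tau=\mu^s/R^d.$$
By (4.4), for large $N$ we have $4N\mu\le K\lesssim N\mu$ and $\tau\le1/2$. Let $P$ be $(\mu,\tau)$-striped on $\Gamma=(R,2R)^d$, and spread the remaining mass uniformly on $(0,1)^d$.

The slabs have total volume $\mu^s$. Since $1\wedge t\le t^{1/s}$,
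$$P(A)\le\big(1\wedge\lambda_d(A)\big)+\mu\big(1\wedge\mu^{-s}\lambda_d(A)\big)\le2\lambda_d(A)^{1/s}.$$
This verifies Assumption 3.3.

Outside $B(0,\sqrt d)$, the measure has mass at most $\mu$, all of it within radius $2\sqrt dR$. In the sub-Weibull case, $\mu\le N^{-c}=e^{-cR^\theta}$ if $\theta<\infty$, and $R=1$ if $\theta=\infty$. In the polynomial case, $\mu R^m=1$. Hence Assumption 3.4 holds with a constant $L$.

*The class.* Let
$$\psi(x)=\frac{(1+|x|^2)^{(b+2)/2}-1}{b+2},\qquad\alpha=2^{-b/2-1}.$$
The eigenvalues of $\nabla^2\psi(x)$ lie between $2\alpha\langle x\rangle^b$ and $(b+1)\langle x\rangle^b$. Define
$$\mathcal F=\Big\{\psi+\alpha R^b\sum_{i=1}^K\sigma_iw_i:\ \sigma\in\{0,1\}^K\Big\}.$$
Since $\langle x\rangle\ge R$ on $\Gamma$, every member is $(\alpha,b)$-convex and $(b+2,b)$-smooth. Its value and gradient at the origin are zero.

Because $\tau\ell\le1$, (A.1) gives $|\varphi_1-\varphi_2|\le|\nabla\varphi_1-\nabla\varphi_2|$ almost surely for any two members. This proves the variance bound.

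*The entropy.* The pointwise infimum and supremum of $\mathcal F$ form a single bracket. By (A.1) and (4.2), its size $h_*$ satisfies
$$h_*^2\le R^{2b}\tau^2\ell^4\mu=\mu^\kappa R^{2b+4-2d}K^{-4/d}=(N\mu)^{-\eta}K^{-4/d}\lesssim K^{-2/\gamma}.$$
The bracketing entropy is zero for $h>h_*$. For $h\le h_*$, it is at most $K\log2\lesssim h^{-\gamma}$. This verifies Assumption 3.2.

*The risk.* By Lemma A.1 with $\omega=\alpha R^b$, the average risk over $\mathcal F$ is at least
$$cR^{2b}\ell^2\mu\asymp R^{2b+2}(N\mu)^{-2/d}\mu=r_N.\qquad∎$$

### A.3 Combs

For an open set $E\subseteq(0,1)$, define the base and the comb by
$$\Omega_0=(0,1)\times(-1,0)\times(0,1)^{d-2},\qquad\Omega_E=\Omega_0\cup\big(E\times[0,1)\times(0,1)^{d-2}\big).$$
The comb is open, and its volume lies in $[1,2]$. Each component of $E$ gives one *tooth*.

**Lemma A.2.** Under the uniform law on $\Omega_E$, every bounded, locally Lipschitz $f$ satisfies $\operatorname{Var}(f)\le3\,\mathbb E|\nabla f|^2$.

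*Proof.* Let $\bar f$ be the mean of $f$ on $\Omega_0$. For almost every $x$ in the teeth, $x-e_2$ lies in $\Omega_0$ and the segment joining it to $x$ lies in $\Omega_E$. Therefore
$$|f(x)-\bar f|^2\le2\int_{-1}^1|\partial_2f(x_1,t,x_3,\dots,x_d)|^2\,dt+2|f(x-e_2)-\bar f|^2.$$
Integrating over the teeth and adding the base gives
$$\int_{\Omega_E}|f-\bar f|^2\le2\int_{\Omega_E}|\nabla f|^2+3\int_{\Omega_0}|f-\bar f|^2.$$
The unit cube has Poincaré constant $\pi^{-2}$, and $2+3\pi^{-2}<3$. ∎

### A.4 Proof of Theorem 3.10

*The class.* For $k\ge1$, let
$$S_k=\frac1{k(k+1)},\qquad\Gamma_k=\Big(\frac1{k+1},\frac1k\Big)\times(1-S_k,1)^{d-1}.$$
These cubes are disjoint and lie in $\{x_2>1/2\}$. Divide $\Gamma_k$ into $K_k=2^{kd}$ cells of side $\ell_k=2^{-k}S_k$, with associated functions $w_{k,i}$. We call $k$ the *generation*. In both examples, $\mathcal F$ consists of all
$$\varphi_\sigma(x)=\frac{|x|^2}2+\sum_{k\ge1}\frac1{2k}\sum_{i=1}^{K_k}\sigma_{k,i}w_{k,i}(x),\qquad\sigma_{k,i}\in\{0,1\}.$$
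The summands have disjoint supports and their $C^2$ norms tend to zero, so the series converges in $C^2$. The required bounds on $\varphi_\sigma$ follow.

Given numbers $t_k\le1/4$, divide each interval $(\frac1{k+1},\frac1k)$ into $2^k$ equal parts. Let $E$ be the union, over all $k$ and all parts, of the concentric open subintervals of relative length $t_k$.

*The measure in (i).* Put $p_k=K_k^{-\eta/3}$ and $t_k=p_k/4$, and let $P$ be uniform on $\Omega_E$. Its Poincaré constant is at most $3$ by Lemma A.2. It is $(\mu_k,t_k)$-striped on $\Gamma_k$, where $\mu_k=t_kS_k^d/\lambda_d(\Omega_E)$.

*The entropy in (i).* Let $G_k=\bigcup_{j\ge k}\Gamma_j$ and $\delta_k=p_kK_k^{-2/d}$. Then $P(G_k)\le p_k$ and $\delta_k^2p_k=K_k^{-2/\gamma}$.

Fix the bits of the generations before $k$. By (A.1), the corresponding potentials lie in a bracket whose width is almost surely at most $\delta_k\mathbf 1_{G_k}$. Its size is at most $K_k^{-1/\gamma}$. Taking the first $k$ with $K_k^{-1/\gamma}\le h$, we obtain
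$$\log\mathcal N_{[\,]}(h,\mathcal F,L^2(P))\le\sum_{j<k}K_j\le2h^{-\gamma}.$$

For the empirical entropy, put $V_k=n\mathbb P_n(G_k)$. The sequence $\delta_k^2V_k$ decreases to zero. To form an $h$-net, it suffices to specify the bits of the generations with $\delta_k^2V_k>nh^2$, and only in cells that contain a sample point. Hence, almost surely,
$$\log\mathcal N(h,\mathcal F,L^2(\mathbb P_n))\le\sum_k(K_k\wedge V_k)\,\mathbf 1\{\delta_k^2V_k>nh^2\}.$$
This vanishes for $h\ge1$, so let $h<1$.

The terms with $np_k<1$ have total expectation at most $\sum_{k:\,np_k<1}np_k\lesssim1$. If $np_k\ge1$, the binomial moment bound $\mathbb EV_k^\gamma\lesssim(np_k)^\gamma$ and Markov's inequality give
$$\Pr(\delta_k^2V_k>nh^2)\lesssim1\wedge(K_kh^\gamma)^{-2}.$$
Since $K_k$ is geometric, $\sum_kK_k\{1\wedge(K_kh^\gamma)^{-2}\}\lesssim h^{-\gamma}$. Thus $\mathcal H(h)\lesssim h^{-\gamma}$.

*The measure in (ii).* Put $t_k=1/4$. Let $f_k$ decrease linearly from $1$ to $e^{-K_k}$ on $[0,1/2]$ and be constant on $[1/2,1]$. Define $\Psi$ to be the identity on $\Omega_0$. On a tooth of generation $k$ centered at $x_1=z$, set
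$$\Psi(x)=\big(z+(x_1-z)f_k(x_2),\,x_2,\dots,x_d\big).$$
The map $\Psi$ is injective and locally Lipschitz on $\Omega_E$. Almost everywhere, its Jacobian is positive and $\|D\Psi\|_{\rm op}\le2$.

Let $P$ be the image under $\Psi$ of the uniform law on $\Omega_E$. It is absolutely continuous. Applying Lemma A.2 to $f\circ\Psi$ shows that its Poincaré constant is at most $12$. It is $(\mu_k,e^{-K_k}/4)$-striped on $\Gamma_k$, with $\mu_k=t_kS_k^d/\lambda_d(\Omega_E)$.

*The entropy in (ii).* By (A.1), fixing the generations before $k$ leaves a bracket whose width is almost surely at most $e^{-K_k}$. Take the first $k$ with $e^{-K_k}\le h$. Both entropies are then at most
$$\sum_{j<k}K_j\le2\max\{\log(1/h),0\}.$$

*The risk.* In (i), choose the first $k$ with $K_k^{1+\eta/3}\ge N$. In (ii), choose the first $k$ with $K_k\ge N$. In both cases, $N\mu_k\le K_k/4$ and $k\asymp\log N$.

Draw all bits independently and uniformly. Apply Lemma A.1 to generation $k$, conditionally on the other generations. Except with probability $2e^{-K_k/16}$, the squared error is at least
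$$ck^{-2}\ell_k^2\mu_k\asymp k^{-2d-6}K_k^{-2/d}t_k\asymp N^{-\bar\rho}(\log N)^{-2d-6}.$$
In (i), we used that $(2/d+\eta/3)/(1+\eta/3)$ is the exponent in (3.4).

Let $q_N(\sigma)$ be the probability that this lower bound fails when $\varphi_0=\varphi_\sigma$. Since $K_k$ grows like a positive power of $N$, we have $\sum_N\mathbb E_\sigma q_N(\sigma)<\infty$. Therefore $q_N(\sigma)\to0$ for almost every $\sigma$. ∎

## Appendix B: Proofs of the Upper Bounds

### B.1 Proof of Proposition 4.1

*Step 1: finite families of sets.* For a Borel set $G$,
$$\mathbb E e^{-N\mathbb P_N'(G)}=\{1-(1-e^{-1})P(G)\}^N\le e^{-NP(G)/2}.$$
Thus $\mathbb E\exp\{\frac N2(P(G)-2\mathbb P_N'(G))\}\le1$. By Jensen's inequality, every finite family $\mathcal G$ of Borel sets satisfies
$$\mathbb E\max_{G\in\mathcal G}\,[P(G)-2\mathbb P_N'(G)]_+\le\frac{2\log(1+|\mathcal G|)}N.\tag{B.1}$$

*Step 2: level sets on an annulus.* Let $A_1=B(0,1)$, and let $A_R=B(0,R)\setminus B(0,R/2)$ for dyadic $R\ge2$. Fix a dyadic $R$ and put $H=2\beta(1+\sqrt d)^{b+1}$. By (4.1), every $u\in\mathcal U$ satisfies $|\nabla u|\le HR^{b+1}$ and $\|\nabla^2u\|_{\rm op}\le HR^b$ on $[-R,R]^d$.

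For dyadic $J$, divide $[-R,R]^d$ into $J^d$ cells of side $\ell=2R/J$, and set $g_J=\sqrt dHR^b\ell$. On each cell, $\nabla u$ varies by at most $g_J$. Also $|\nabla u|\le g_1$. Define
$$\xi_J=\sup_{u\in\mathcal U}\Big[P\big(A_R\cap\{|\nabla u|>7g_J\}\big)-2\mathbb P_N'\big(A_R\cap\{|\nabla u|>g_J\}\big)\Big]_+.$$
For $0\le t\le g_1$, summing over dyadic $J$ gives
$$t^2\le196\sum_Jg_J^2\mathbf 1\{t>7g_J\},\qquad\sum_Jg_J^2\mathbf 1\{t>g_J\}\le\tfrac43t^2.$$
It follows that, for all $u\in\mathcal U$,
$$P(|\nabla u|^2\mathbf 1_{A_R})\le523\,\mathbb P_N'(|\nabla u|^2\mathbf 1_{A_R})+W_R,\qquad W_R=196\sum_Jg_J^2\xi_J\asymp R^{2b+2}\sum_JJ^{-2}\xi_J.\tag{B.2}$$

*Step 3: coarse scales.* Given $u$, take the union of the cells that meet $\{|\nabla u|>7g_J\}$ and intersect it with $A_R$. The resulting set contains $A_R\cap\{|\nabla u|>7g_J\}$ and is contained in $A_R\cap\{|\nabla u|>g_J\}$. There are at most $2^{J^d}$ such sets. By (B.1) and the trivial bound $\xi_J\le P(A_R)$,
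$$\mathbb E\xi_J\lesssim(J^d/N)\wedge P(A_R).\tag{B.3}$$
Splitting the sum in (B.2) at $J=(NP(A_R))^{1/d}$ and using $d>2$, we obtain
$$\mathbb EW_R\lesssim N^{-2/d}R^{2b+2}P(A_R)^{1-2/d}.\tag{B.4}$$

*Step 4: fine scales.* Let $\mu=\mu_N(R)$ and suppose that $N\mu\ge1$. Put $J_*=(N\mu)^{1/d}$ and $h=(N\mu)^{-1/\gamma}$. By Assumption 3.2, at most $e^{DN\mu}$ brackets of size $h$ cover $\mathcal U$. Discard those that contain no element of $\mathcal U$.

Fix $J>J_*$ and write $g=g_J$. Fix a bracket, with width $\Delta$, and an element $u'\in\mathcal U$ of that bracket. Call a cell *bad* if some $u\in\mathcal U$ in the bracket satisfies $|\nabla u-\nabla u'|\ge3g$ at some point of the cell. Let $\mathcal B$ be the union of the bad cells.

On a cell, $\nabla(u-u')$ varies by at most $2g$. So for each bad cell there are such a $u$ and a unit vector $e$ with $\partial_e(u-u')\ge g$ throughout the cell. Within that cell, every line parallel to $e$ meets $\{|u-u'|\le t\}$ in length at most $2t/g$.

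Since $|u-u'|\le\Delta$, the part of a bad cell where $\Delta\le t$ has volume at most $(2t/g)(\sqrt d\,\ell)^{d-1}$. Summing over at most $J^d$ cells gives
$$\lambda_d(\mathcal B\cap\{\Delta\le t\})\lesssim tJ^2R^{d-b-2}.$$
Assumption 3.3 and Chebyshev's inequality now yield
$$P(\mathcal B)\lesssim(tJ^2R^{d-b-2})^{1/s}+h^2/t^2.$$

Set $v=\mu(J/J_*)^{4/\kappa}$ and $t=v^sJ^{-2}R^{b+2-d}$. The first term equals $v$. So does the second, because (4.2) gives
$$t^2v=\mu^\kappa R^{2b+4-2d}J_*^{-4}=(N\mu)^{-\eta-4/d}=h^2.$$
Hence $P(\mathcal B)\lesssim v$.

Associate with the bracket the set $G=(A_R\setminus\mathcal B)\cap\{|\nabla u'|>4g\}$. Every $u\in\mathcal U$ in the bracket satisfies
$$A_R\cap\{|\nabla u|>7g\}\subseteq G\cup\mathcal B,\qquad G\subseteq A_R\cap\{|\nabla u|>g\}.$$
Applying (B.1) to these sets, one for each bracket, gives
$$\mathbb E\xi_J\lesssim v+\frac{1+N\mu}N\lesssim\mu(J/J_*)^{4/\kappa}.$$

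For $J\le J_*$ we use (B.3). Since $d>2$ and $4/\kappa<2$,
$$\sum_JJ^{-2}\mathbb E\xi_J\lesssim\sum_{J\le J_*}\frac{J^{d-2}}N+\mu\sum_{J>J_*}J^{-2}(J/J_*)^{4/\kappa}\lesssim\mu J_*^{-2}.$$
By (4.3), this shows that
$$\mathbb EW_R\lesssim N^{-\rho}R^\nu\qquad\text{whenever }N\mu_N(R)\ge1.\tag{B.5}$$

*Step 5: summing over annuli.* Let $W=\sum_RW_R$. Summing (B.2) over $R\le\Lambda$ gives the inequality in the proposition. It remains to bound $\mathbb EW$.

Fix a large constant $C_1$. The function $R\mapsto N\mu_N(R)$ is monotone. At both $R=1$ and $R=C_1R_N$, it tends to infinity with $N$, by (4.2) and (4.4). For large $N$, the bound (B.5) therefore holds for all $R\le C_1R_N$. Since $\nu>0$, these terms sum to $O(N^{-\rho}R_N^\nu)=O(r_N)$.

For $R>C_1R_N$ we use (B.4). In the sub-Weibull case, the sum is $O(1/N)$ if $C_1$ is large enough. In the polynomial case, $P(A_R)\lesssim R^{-m}$, and the condition $\zeta>2/d$ says that $m(1-2/d)>2b+2$. The sum is then at most a constant times
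$$N^{-2/d}R_N^{2b+2-m(1-2/d)}=r_N.\qquad∎$$

### B.2 The empirical process of the potentials

**Lemma B.1.** Under Assumptions 3.1 and 3.2, the following hold for $n\ge3$.

**(i).** $\mathbb E\sup_{u\in\mathcal U}|(\mathbb P_n-P)u|\lesssim n^{-1/(\gamma\vee2)}\log n$.

**(ii).** Suppose that $\gamma<2$, $M\ge1$, and $|u|\le M$ on a Borel set $B$ for all $u\in\mathcal U$. Then
$$\mathbb E\sup_{u\in\mathcal U}\Big[|(\mathbb P_n-P)(u\mathbf 1_B)|-\frac{\operatorname{Var}_P(u\mathbf 1_B)}M\Big]_+\lesssim Mn^{-2/(2+\gamma)}.$$

*Proof.* (i) When $Dh^{-\gamma}<\log2$, one bracket of size $h$ covers $\mathcal U$. Since $0\in\mathcal U$, the envelope of $\mathcal U$ has $L^2(P)$ norm $O(1)$. For $\gamma<2$, the claim follows from (2.1).

For $\gamma\ge2$, take common refinements of bracketing covers. This gives nested partitions $\Pi_j$ of $\mathcal U$, with $\log|\Pi_j|\lesssim2^{j\gamma}$, such that each part of $\Pi_j$ lies in a bracket of size $2^{-j}$. Choose $j$ with $2^{-j}\asymp n^{-1/\gamma}$. Let $\mathcal G$ consist of the pointwise infima and suprema of the parts of $\Pi_j$; these functions are semicontinuous, hence measurable. Then
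$$\sup_{u\in\mathcal U}|(\mathbb P_n-P)u|\le\max_{g\in\mathcal G}|(\mathbb P_n-P)g|+2^{-j}.$$
Because the partitions are nested, $\log\mathcal N_{[\,]}(h,\mathcal G,L^2(P))\lesssim1+(h\vee2^{-j})^{-\gamma}$. Applying (2.1) to $\mathcal G$ proves the claim.

(ii) Put $\delta=n^{-1/(2+\gamma)}$. The class $\mathcal G=\{u\mathbf 1_B:u\in\mathcal U\}$ contains an $L^2(P)$ net $g_1,\dots,g_I$ of radius $\delta$, with $\log I\le Dn\delta^2$. If $\|g-g_i\|_{L^2(P)}\le\delta$, then $\operatorname{Var}_P(g)\ge\frac12\operatorname{Var}_P(g_i)-\delta^2$.

The class of these differences $g-g_i$ has $\mathcal J(2\delta)\lesssim\delta^{1-\gamma/2}=\sqrt n\,\delta^2$. By (2.2), it contributes $O(M\delta^2)$.

For each $i$, Bernstein's inequality gives, with probability at least $1-2e^{-t}$,
$$|(\mathbb P_n-P)g_i|\le\sqrt{\frac{2t\operatorname{Var}_P(g_i)}n}+\frac{Mt}n\le\frac{\operatorname{Var}_P(g_i)}{2M}+\frac{2Mt}n.$$
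A union bound and integration in $t$ show that the net contributes $O(M(1+\log I)/n)=O(M\delta^2)$. ∎

### B.3 Proof of Theorem 3.7

*Step 1: a basic inequality.* We apply the stability argument of Hütter and Rigollet (2021, Proposition 10) and Divol et al. (2022, Proposition 1) at each $Z_j$.

Write $\varphi=\hat\varphi_{\mathcal D}$ and $u=\varphi-\varphi_0$. Let $y=\nabla\varphi_0(z)$. By convexity, $\varphi_0^{*,\mathcal D}(y)\le z\cdot y-\varphi_0(z)$.

Suppose first that $|z|\le M_n$, and put $v=\nabla u(z)/(2^{b+1}\beta\langle z\rangle^b)$. By (4.1), $|v|\le\langle z\rangle$, so $z-v\in B(0,2M_n+1)\subseteq\mathcal D$. On the segment from $z$ to $z-v$, we have $\|\nabla^2\varphi\|_{\rm op}\le2^b\beta\langle z\rangle^b$. Evaluating the supremum in (3.1) at $z-v$ and using Taylor's formula gives
$$\varphi^{*,\mathcal D}(y)-\varphi_0^{*,\mathcal D}(y)\ge-u(z)+v\cdot\nabla u(z)-2^{b-1}\beta\langle z\rangle^b|v|^2=-u(z)+c_1\frac{|\nabla u(z)|^2}{\langle z\rangle^b},$$
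where $c_1=3/(2^{b+3}\beta)$.

If $|z|>M_n$, we use $\varphi^{*,\mathcal D}(y)\ge0$, which holds because $0\in\mathcal D$. The left side above is then at least $-C\langle z\rangle^{b+2}$, and the right side is at most $C\langle z\rangle^{b+2}$.

Average over $z=Z_1,\dots,Z_N$ and compare the criterion at $\varphi$ and at $\varphi_0$. This yields
$$c_1\mathbb P_N'\big(|\nabla u|^2\langle x\rangle^{-b}\big)\le(\mathbb P_N'-\mathbb P_n)u+\Xi,\qquad\Xi=C\,\mathbb P_N'\big(\langle x\rangle^{b+2}\mathbf 1\{|x|>M_n\}\big)+\frac1N.\tag{B.6}$$
By exchangeability, $\Pr(|Z_j|>M_n)\le1/(n+1)$.

Let $\mathcal L=P|\nabla u|^2$ be the loss. Combining (B.6), Proposition 4.1 and (4.1) gives, for every dyadic $\Lambda$,
$$\mathcal L\le C\Lambda^b\big\{|(\mathbb P_N'-\mathbb P_n)u|+\Xi\big\}+W+C\,P\big(\langle x\rangle^{2b+2}\mathbf 1\{|x|>\Lambda\}\big).\tag{B.7}$$

*Step 2: the polynomial case.* Hölder's inequality gives $\mathbb E\Xi\lesssim n_0^{-(1-(b+2)/m)}$. Put
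$$\epsilon=n_0^{-\min\{1/(\gamma\vee2),\,1-(b+2)/m\}}\log n_0.$$
Applying Lemma B.1(i) to both samples, we obtain
$$\mathbb E\mathcal L\lesssim r_N+\Lambda^b\epsilon+\Lambda^{2b+2-m}.$$
The choice $\Lambda\asymp\epsilon^{-1/(m-b-2)}$ proves (ii).

*Step 3: the sub-Weibull case.* Choose a dyadic $\Lambda\asymp(\log n_0)^{1/\theta}$ such that
$$P\big(\langle x\rangle^{2b+4}\mathbf 1\{|x|>\Lambda\}\big)\le1/n_0.$$
Then $\mathbb E\Xi\lesssim\Lambda^{b+2}/n_0$. Together with Lemma B.1(i), (B.7) proves the claim with $a=1/(\gamma\vee2)$.

Now suppose that $\gamma<2$ and Assumption 3.5 holds. Let $B=B(0,\Lambda)$. Replacing $u$ by $u\mathbf 1_B$ in $|(\mathbb P_N'-\mathbb P_n)u|$ costs $O(1/n_0)$ in expectation. For all $t>0$, we have $t^2\log_+(1/t)^{2/\theta}\lesssim\Lambda^2(t^2+1/n_0)$. Hence
$$\operatorname{Var}_P(u\mathbf 1_B)\le2\operatorname{Var}_P(u)+2P(u^2\mathbf 1_{B^c})\lesssim\Lambda^2(\mathcal L+1/n_0).$$
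Apply Lemma B.1(ii) to both samples with $M=C_2\Lambda^{b+2}$. If $C_2$ is large enough, the two variance terms contribute at most $(\mathcal L+1/n_0)/2$ to (B.7). Absorbing $\mathcal L/2$ into the left side gives
$$\mathbb E\mathcal L\lesssim r_N+\Lambda^{2b+2}n_0^{-2/(2+\gamma)}.\qquad∎$$

### B.4 Proof of Corollary 3.8

By Theorems 3.6 and 3.7, it suffices to check that the exponent of $r_N$ is strictly smaller than $a$.

For (i), note that $\rho$ decreases in $\kappa$, so it is enough to take $s=1$. By (3.4),
$$\rho<\frac1\gamma\iff\gamma<\frac d2,\qquad\rho<\frac2{2+\gamma}\iff d>3+\frac\gamma2.$$
The first equivalence settles $\gamma\ge2$. The second settles $\gamma<2$ when $d\ge4$.

For (ii), the condition $\rho_m<a$ is assumed, and we verify the two stated ranges. As $d\to\infty$, $\rho_m\to0$, while $a>0$ does not depend on $d$. If $b=0$ and $\gamma\ge2$, then $a=\zeta\wedge(1/\gamma)$. In this case $\rho_m<\zeta$, because $2/d<\zeta$. Also $\rho_m<\rho<1/\gamma$, because $\zeta<1$ and $\kappa_m>\kappa$. ∎

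## Appendix C: Proof of Theorem 3.12

*Construction.* Put $\epsilon=N^{-1/2}$ and $t=\delta\epsilon$, where $\delta\in(0,1)$ is a small constant chosen below. Consider the comb $\Omega_E$ with $E=(0,t)$, and the map
$$\Psi(x)=\Big(1-\frac{x_1}2\Big)\frac{(1,x_2,\dots,x_d)}{|(1,x_2,\dots,x_d)|}.$$
This is a fixed diffeomorphism on a neighborhood of $[0,1]\times[-1,1]\times[0,1]^{d-2}$. It sends the tooth to a thin layer along the unit sphere.

Let $P$ be the image of the uniform law on $\Omega_E$. Its density is bounded uniformly in $t$, and so is its Poincaré constant, by Lemma A.2. Moreover, $P$ dominates one half of the image of the uniform law on $\Omega_0$. Consequently, $\operatorname{Var}_P(x_1)\ge c$ and $P(|X|>1-\epsilon)\ge\epsilon$.

Fix a nonnegative $\phi\in C_c^\infty(\mathbb R^d)$ that equals $1$ near $z_0=\Psi(0,\frac12,\dots,\frac12)$ and vanishes on $\Psi(\Omega_0)$ and near the origin. Let $v(x)=c_2(1-|x|^2)\phi(x)$, with $c_2>0$ chosen so that $\|\nabla^2v\|_{\rm op}\le1/2$. Define
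$$\varphi_0(x)=\frac{|x|^2}2,\qquad\varphi_1(x)=\frac{|x|^2}2+\epsilon x_1+v(x).$$
These potentials have the stated smoothness and convexity, and $Q=P$.

We have $v\ge0$ on $B(0,1)$ and $Pv\le Ct^2$. On a fixed neighborhood of $z_0$, which has $P$-mass at least $ct$, we have $|\nabla v|\ge c_2$. Thus, for large $N$,
$$\mathcal L_1:=P|\nabla\varphi_1-\nabla\varphi_0|^2\ge ct.$$
The risk of $\nabla\hat\varphi_{\mathcal D}$ is $\mathcal L_1\Pr(\hat\varphi_{\mathcal D}=\varphi_1)$.

*The radius $M_n$.* Let $\mathcal D=B(0,M_n)\subseteq B(0,1)$. Since $v\ge0$ on $\mathcal D$, every $y$ with $|y|\le1$ satisfies
$$\varphi_1^{*,\mathcal D}(y)\le\frac{|y-\epsilon e_1|^2}2,\qquad\varphi_0^{*,\mathcal D}(y)=\frac{|y|^2-(|y|-M_n)_+^2}2\ge\frac{|y|^2-(1-M_n)^2}2.$$
The criterion at $\varphi_1$ minus the criterion at $\varphi_0$ is therefore at most
$$\epsilon(\mathbb P_n-\mathbb Q_N)x_1+\mathbb P_nv+\frac{\epsilon^2}2+\frac{(1-M_n)^2}2.\tag{C.1}$$

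By the Berry–Esseen theorem, for large $N$ the event $(\mathbb P_n-\mathbb Q_N)x_1\le-3\epsilon$ has probability at least some $p_0>0$ that does not depend on $\delta$. By Markov's inequality, $\Pr(\mathbb P_nv>\epsilon^2)\le C\delta^2$, and we choose $\delta$ so that this is at most $p_0/4$. Finally, $\Pr(1-M_n>\epsilon)\le(1-\epsilon)^N\to0$.

With probability at least $p_0/2$, the expression (C.1) is thus at most $-\epsilon^2$, and the estimator selects $\varphi_1$. Its risk is at least $p_0\mathcal L_1/2\ge cN^{-1/2}$.

*Larger domains.* Let $\mathcal D\supseteq B(0,2M_n+1)$ and $u=\varphi_1-\varphi_0$. If $\varphi_1$ is selected, then (B.6) holds with $b=0$. At least one of the following events must then occur:
$$\mathbb P_N'|\nabla u|^2\le\frac{\mathcal L_1}2,\qquad(\mathbb P_N'-\mathbb P_n)u\ge\frac{c_1\mathcal L_1}4,\qquad\Xi\ge\frac{c_1\mathcal L_1}4.$$
Since $\nabla u$ is bounded, $\operatorname{Var}_P(|\nabla u|^2)\lesssim\mathcal L_1$. The Poincaré inequality gives $\operatorname{Var}_P(u)\lesssim\mathcal L_1$, and the bounded support gives $\mathbb E\Xi\lesssim1/N$.

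By Chebyshev's inequality for the first two events and Markov's inequality for the third, each has probability $O(1/(N\mathcal L_1))$. The risk is therefore $O(1/N)$. ∎
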